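# The price of avoiding greediness in Nonlinear Programming: worst-case bounds for deterministic outer algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Penalty and Augmented Lagrangian methods may abandon a feasible initial point and end at an infeasible point of low objective value. The known remedies for this *greediness* modify the subproblems. We prove limits on what such modifications can achieve, for deterministic algorithms whose subproblem solver may return any answer that meets its specification.

Suppose first that the solver guarantees only stationarity over a compact convex set, and allow arbitrary merit functions. For Lipschitz gradients and a bounded objective gap, the optimal number of outer iterations for reaching a Fritz John point, with optimality tolerance $\varepsilon$ and feasibility tolerance of order $\varepsilon^2$, is of order $\varepsilon^{-2}$. A single subproblem suffices if infeasible stationary points are accepted. The lower bound holds with two variables, a linear objective and one constraint.

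Suppose next that regularized penalty subproblems are solved globally, with arbitrary reference points, regularization parameters and box trust regions. Then order $\Delta/\rho$ outer iterations are necessary, where $\Delta$ is the objective gap and $\rho\ge1$ bounds the penalty parameters and multiplier estimates. For fixed tolerances and $\rho$ above a fixed threshold, this order is attained on a class of uniformly regular problems that contains the examples.

**Keywords** Nonlinear programming · Greediness · Augmented Lagrangian method · Regularization · Lower complexity bounds

## 1 Introduction

The convergence theory of safeguarded Augmented Lagrangian methods asks the subproblem solver only for approximately stationary points [2]. After a number of outer iterations that is polylogarithmic in the tolerances, one has an approximate KKT point or an approximate stationary point of the infeasibility [6]. The second outcome may occur although the initial point is feasible, because infeasible regions with low objective values attract the iterates.

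Castelani, Martinez, Martínez and Svaiter [10] named this behavior greediness. They proposed to penalize the distance to a reference point, and gave two algorithms. Their Algorithm 2.1 requires only stationarity in the subproblems. Their Algorithm 2.2 also requires descent with respect to the reference point. They called for other rules for the regularization parameter and for remedies of a different nature. One such remedy, an outer trust region, appeared in [5].

It is known that descent from a feasible point, together with large penalty parameters, guarantees feasibility [1, 14, 16]. However, avoiding large penalty parameters was the purpose of [10]. Two questions remain. Can some design of the subproblems exclude greediness, in few outer iterations, when the solver delivers only stationarity? When the solver delivers descent, can regularization replace a large penalty parameter without slowing the outer iteration?

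We answer both questions negatively, for deterministic algorithms and worst-case answers of the solver. Let $\Delta$ bound the gap between the initial objective value and the least objective value on the box that contains the variables.

1. Suppose that the solver returns exact stationary points of arbitrary merit functions on arbitrary compact convex sets. Let the $q$-th derivatives of the problem be $L$-Lipschitz, and put $\delta_\varepsilon=L^{-1/q}\varepsilon^{(q+1)/q}$. The optimal number of outer iterations for finding a Fritz John point with optimality tolerance $\varepsilon$ and feasibility tolerance $\delta_\varepsilon$ is of order $\Delta/\delta_\varepsilon$ (Theorem 4.1 and Corollary 4.1). Plain derivative evaluations attain this order. So, in the worst case, solving a subproblem exactly is worth no more than a bounded number of evaluations of its merit function.

2. Suppose that the subproblems are those of [5, 10], with any nondecreasing penalty of size at most $H\ge1$, and that they are solved to global optimality. Then order $\Delta/H$ outer iterations are necessary, on problems whose derivatives, multipliers and regularity constants are bounded independently of $\Delta$ (Theorem 4.2). For fixed tolerances and $H$ above a fixed threshold, proximal regularization attains this order. If the solver returns local minimizers with no guarantee of descent, order $\Delta$ iterations are necessary however large the penalty is.

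The classical lower bounds for stationary points count pointwise evaluations [9, 18], and the recent preprint [19] counts projections onto the feasible set. Their arguments do not apply to a solver that sees the whole merit function and may answer with a distant point.

The closest work is that of Hollender and Zampetakis [15]. They show that no efficient black-box reduction leads from unconstrained stationarity to stationarity on a box. That conclusion is qualitative and involves no nonlinear constraints. They also show that, with two variables and Lipschitz gradients, the evaluation complexity is of order $\varepsilon^{-1}$ without constraints. With one constraint we obtain the order $\varepsilon^{-2}$ against exact subproblem solves.

Our proofs borrow two ideas. Hidden planar channels are used in [13, 15, 18]. The use of linear functionals over the two-element field to defeat parity arguments comes from proof complexity [4, 8]. The functional of Lemma 4.1 belongs to the theory of pebbling [7, 11, 12], and we include its proof.

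Section 2 describes the admissible algorithms and proves the upper bounds. The hard problems are built in Sect. 3, and the lower bounds are proved in Sect. 4. Section 5 discusses their scope.

**Notation** Norms without a subscript are Euclidean, and $e=(1,\dots,1)$. We write $\mathcal N_Z(z)$ for the normal cone to a convex set $Z$. A point $z\in Z$ is *$\eta$-stationary* for $\Phi$ on $Z$ if $\operatorname{dist}(-\nabla\Phi(z),\mathcal N_Z(z))\le\eta$, and *stationary* if this holds with $\eta=0$. Two functions have the same *germ* at $x$ if they coincide near $x$. In particular, a germ determines all derivatives.

## 2 Algorithms

We study the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\quad x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a compact box and $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$ are continuously differentiable. A feasible point $x^0$ is given, and

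$$f(x^0)-\min_\Omega f\le\Delta. \tag{2}$$

We call $x\in\Omega$ an *$(\varepsilon,\delta)$-FJ point* if $g_i(x)\le\delta$ for all $i$ and there are $\alpha_0,\dots,\alpha_p\ge0$, with sum 1, such that

$$\operatorname{dist}\Big(-\alpha_0\nabla f(x)-\sum_{i=1}^p\alpha_i\nabla g_i(x),\ \mathcal N_\Omega(x)\Big)\le\varepsilon,\qquad g_i(x)<-\delta\ \Rightarrow\ \alpha_i=0 .$$

With the normalization $\alpha_0=1$ instead, $x$ is an *$(\varepsilon,\delta)$-KKT point*. Dividing by $\sum_i\alpha_i\ge 1$ shows that such a point is an $(\varepsilon,\delta)$-FJ point. Hence lower bounds for FJ points also hold for KKT points.

An algorithm has access to $f$ and $g$ through three kinds of calls.

**Stationarity calls.** The algorithm chooses a nonempty compact convex set $Z\subset\mathbb R^\nu$, with $\nu$ arbitrary, and continuous maps $\xi_1,\dots,\xi_r:Z\to\mathbb R^n$, with $r\ge1$. It also chooses a rule that assigns to each problem under consideration a set-valued map $\Gamma:Z\rightrightarrows\mathbb R^\nu$ with compact graph and nonempty convex values. The set $\Gamma(z)$ may depend on $f$ and $g$ only through their germs at $\xi_1(z),\dots,\xi_r(z)$. The solver returns some $z\in Z$ such that

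$$0\in\Gamma(z)+\mathcal N_Z(z), \tag{3}$$

together with those germs. A solution exists by Kakutani's theorem. The call has cost $r$.

**Local and global calls.** Here $p=1$. The algorithm chooses a reference point $\bar x\in\Omega$, a parameter $\gamma\ge0$, a radius $R\in(0,\infty]$ and a continuous nondecreasing function $P:\mathbb R\to\mathbb R$. The subproblem is

$$\begin{array}{ll}\text{Minimize}&\Phi(x)=f(x)+P(g(x))+\dfrac\gamma2\|x-\bar x\|^2\\[1mm] \text{subject to}&x\in\Omega,\quad\|x-\bar x\|_\infty\le R.\end{array} \tag{4}$$

The solver returns some local minimizer in a local call, and some global minimizer in a global call. It also returns the germs of $f$ and $g$ at that point. Both calls have cost 1. The *height* of the call is $P(1/2)-P(-1/2)$.

**Algorithm A** (general outer algorithm). The data are $\Omega$, $x^0$, the tolerances and the constants that define the class of problems.

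Step 1. *Choose a subproblem.* Select a call by any deterministic rule that depends on the data and on the previous answers.

Step 2. *Solve it.* Receive an admissible answer from the solver.

Step 3. *Stop or continue.* By a deterministic rule, either output a point of $\Omega$ or return to Step 1.

Such an algorithm *solves a class of problems at cost $K$* if, for every problem of the class and all admissible answers, it outputs an $(\varepsilon,\delta)$-FJ point after calls of total cost at most $K$.

**Remarks**

1. Let $\Phi$ be any smooth merit function formed from $x$ and from the values and derivatives of $f$ and $g$ at $x$. Finding a stationary point of $\Phi$ on a compact convex set is a stationarity call of cost 1. The same holds for locally Lipschitz merit functions, with $\Gamma$ the Clarke subdifferential. Bounded slack variables and multipliers may be included in $z$. An evaluation is the case in which $Z$ is a single point.

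2. Exact solutions are admissible answers to inexact requests. Therefore, the lower bounds also hold when the subproblems have positive tolerances.

3. An outer iteration of Algorithm 2.1 of [10], applied to (1), is a stationarity call of cost 1, whatever rules update its parameters.

4. The Powell–Hestenes–Rockafellar penalty is $P(t)=\frac\rho2(t+\bar\mu/\rho)_+^2$. Its height is at most $\rho/2+\bar\mu$. Global minimizers of (4), with $R=\infty$, satisfy the stationarity and descent requirements of Algorithm 2.2 of [10]. So lower bounds for global calls apply to that algorithm.

The upper bounds are elementary. The first one is standard (compare [6, 14, 16]). It says that one subproblem suffices if a greedy outcome is accepted, or if descent is combined with a large penalty parameter. Put $F_\rho=f+\frac\rho2\|g_+\|^2$.

**Lemma 2.1** *Let $\|\nabla f\|\le M$ on $\Omega$, and let $x$ be stationary for $F_\rho$ on $\Omega$.*

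1. *If $\rho\ge M/(\varepsilon\delta)$, then either $x$ is an $(\varepsilon,\delta)$-KKT point, or $\|g(x)_+\|>\delta$ and $x$ is $\varepsilon$-stationary for $\|g_+\|$ on $\Omega$.*
2. *If $\rho\ge2\Delta/\delta^2$ and $F_\rho(x)\le F_\rho(x^0)$, then $x$ is an $(\varepsilon,\delta)$-KKT point.*

*Proof* If $\|g(x)_+\|\le\delta$, the multipliers $\rho g(x)_+$ show that $x$ is an $(\varepsilon,\delta)$-KKT point. Otherwise, divide the stationarity condition by $\rho\|g(x)_+\|$ to obtain the first assertion. Under the assumptions of the second one, $\frac\rho2\|g(x)_+\|^2\le\Delta$ by (2). □

The next lemma uses only evaluations. For $q=1$ the method is the moving balls method [3], and for $q>1$ it is of the type studied in [17]. We set

$$\delta_\varepsilon=L^{-1/q}\varepsilon^{(q+1)/q}.$$

**Lemma 2.2** *Suppose that the $q$-th derivatives of $f,g_1,\dots,g_p$ are $L$-Lipschitz. Then a feasible $(\varepsilon,\delta_\varepsilon)$-FJ point can be found with at most $1+5^{q+1}\Delta/\delta_\varepsilon$ evaluations.*

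*Proof* Write $g_0=f$. At a feasible point $x$, let $m_i(d)$ be the Taylor polynomial of degree $q$ of $g_i$ at $x$, plus $2L\|d\|^{q+1}$. Taylor's theorem gives

$$L\|d\|^{q+1}\le m_i(d)-g_i(x+d)\le3L\|d\|^{q+1},$$

$$\|\nabla m_i(d)-\nabla g_i(x+d)\|\le(2q+3)L\|d\|^q .$$

Let $d$ minimize $m_0$ subject to $m_i(d)\le0$ for $i\ge1$ and $x+d\in\Omega$. This requires no further evaluations. The point $x+d$ is feasible for (1). Since $d=0$ is feasible for the model, $f(x+d)\le f(x)-L\|d\|^{q+1}$.

The Fritz John conditions of the model problem show that $x+d$ is an FJ point of (1) with tolerances $(2q+3)L\|d\|^q$ and $3L\|d\|^{q+1}$. If $\|d\|\le(\varepsilon/L)^{1/q}/5$, these are at most $\varepsilon$ and $\delta_\varepsilon$, and we stop. Otherwise $f$ decreases by at least $5^{-(q+1)}\delta_\varepsilon$, and we repeat from $x+d$. The bound follows from (2). □

The last upper bound describes what regularization achieves with a moderate penalty parameter. We assume that, for all $x\in\Omega$,

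$$\|\nabla f(x)\|\le M,\qquad \|g(x)_+\|\le\theta\ \Rightarrow\ \operatorname{dist}\big(-\nabla g(x)g(x)_+,\mathcal N_\Omega(x)\big)\ge\sigma\|g(x)_+\|. \tag{5}$$

**Lemma 2.3** *Assume (5). Let $0<\varepsilon\le M$, $0<\delta\le\theta/2$, $\rho\ge4M/(\sigma\delta)$ and $\gamma=4M^2/(\rho\theta^2)$. For $k\ge1$, let $x^k$ be $(\varepsilon/2)$-stationary for $F_\rho+\frac\gamma2\|\cdot-x^{k-1}\|^2$ on $\Omega$, with value at most $F_\rho(x^{k-1})$. Then an $(\varepsilon,\delta)$-KKT point is identified after at most*

$$1+\frac{32M^2\Delta}{\rho\,\theta^2\varepsilon^2}$$

*iterations.*

*Proof* Put $d_k=\|x^k-x^{k-1}\|$. We show by induction that $\|g(x^k)_+\|\le\delta$. If this holds at $k-1$, descent gives

$$\frac\rho2\|g(x^k)_+\|^2+\frac\gamma2d_k^2\le Md_k+\frac{\rho\theta^2}8 .$$

Since $M^2/(2\gamma)=\rho\theta^2/8$, this is equivalent to

$$\frac\rho2\|g(x^k)_+\|^2+\frac{(\gamma d_k-M)^2}{2\gamma}\le\frac{\rho\theta^2}4=\frac{M^2}\gamma .$$

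Hence $\|g(x^k)_+\|\le\theta$ and $\gamma d_k\le5M/2$. By stationarity and (5),

$$\rho\sigma\|g(x^k)_+\|\le M+\gamma d_k+\varepsilon/2\le4M,$$

which completes the induction.

If $\gamma d_k\le\varepsilon/2$, then $x^k$ is an $(\varepsilon,\delta)$-KKT point with multipliers $\rho g(x^k)_+$. Otherwise $F_\rho$ decreases by at least $\varepsilon^2/(8\gamma)$. By (2), this happens at most $8\gamma\Delta/\varepsilon^2$ times. □

## 3 Test problems

The feasible sets built here consist of narrow channels that run downhill. Channels may start anywhere and may merge, but they never split. As a result, Fritz John points occur only where a channel ends.

Fix integers $N\ge1$ and $\ell\ge2$. The *sites* are the elements of

$$V=\{(i,j)\in\mathbb Z^2:\ i,j\ge0,\ i+j\le N-1\}.$$

The *successors* of a site $(i,j)$ are those of $(i+1,j)$ and $(i,j+1)$ that belong to $V$. Let $\mathcal B$ be the set of all $b\in\{0,1\}^V$ with $b_{(0,0)}=1$. A site $v$ is *open* if $b_v=1$. A *dead end* is an open site with no open successor.

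Given $b\in\mathcal B$, mark the point $\ell v$ for each open site $v$. If $v$ is not a dead end, choose one open successor $w$, preferring the horizontal one, and mark all the integer points of the segment $[\ell v,\ell w]$.

Let $S$ be a fixed $C^\infty$ function with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $S'>0$ on $(0,1)$. Put $\psi(t)=S(t+1)-S(t)$. Then $\psi(0)=1$, $\psi$ vanishes outside $(-1,1)$, and $\psi'(t)\ne0$ for $0<|t|<1$. Define

$$u_b(x_1,x_2)=\sum_{(k,l)\text{ marked}}\psi(x_1-k)\,\psi(x_2-l).$$

We work in dimension $n=2$ or $n=3$, with

$$U_b(x)=\begin{cases}u_b(x_1,x_2)&\text{if }n=2,\\ u_b(x_1,x_2)\,\psi(x_3)&\text{if }n=3,\end{cases}\qquad G_b=\frac12-U_b,\qquad\Omega_0=[-2,\ell N]^n .$$

Given scaling factors $a,s,h>0$, the test problem is

$$\text{Minimize } -a\,e^Tx\quad\text{subject to}\quad s\,G_b(x/h)\le0,\quad x\in h\Omega_0 . \tag{6}$$

The initial point $x^0=0$ is strictly feasible, and the objective gap is $nah\ell N$. We have $0\le U_b\le1$, and $U_b$ vanishes near the boundary of $\Omega_0$.

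These problems are greedy in the sense of [10]. The corner $h\ell Ne$ is infeasible and has a lower objective value than every feasible point. It is a local minimizer of the infeasibility and of every $F_\rho$.

The constraint depends on $b$ only locally. For $x\in\mathbb R^n$, put $i=\lfloor x_1/\ell\rfloor$ and $j=\lfloor x_2/\ell\rfloor$, and define the *window*

$$W(x)=V\cap\big(\{i-1,\dots,i+3\}\times\{j-1,\dots,j+3\}\big).$$

The restriction of $b$ to $W(x)$ determines the marked points in $[\ell(i-1),\ell(i+2)]\times[\ell(j-1),\ell(j+2)]$. Therefore,

$$|W(x)|\le25,\quad\text{and}\quad b|_{W(x)}\text{ determines }G_b(y)\text{ whenever }\|y-x\|_\infty\le\ell. \tag{7}$$

Lemma 3.1 shows that the constraint is uniformly regular, and it locates the approximate Fritz John points.

**Lemma 3.1** *There are constants $\kappa\in(0,1]$ and $L_1,L_2,\ldots\ge1$, independent of $n,N,\ell$ and $b$, with the following properties.*

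1. *The $q$-th derivative of $G_b$ is $L_q$-Lipschitz.*
2. *If $|G_b(x)|\le1/4$, then $\|\nabla G_b(x)\|\ge\kappa$.*
3. *Suppose that*
$$\delta\le s/4\quad\text{and}\quad\varepsilon<\kappa\min\{a,s/h\}. \tag{8}$$
*If $hx$ is an $(\varepsilon,\delta)$-FJ point of (6), then $(\lfloor x_1/\ell\rfloor,\lfloor x_2/\ell\rfloor)$ is a dead end.*

*Proof* On a cell $[k,k+1]\times[l,l+1]$, put $X=S(x_1-k)$ and $Y=S(x_2-l)$. There, $u_b$ is the bilinear function of $(X,Y)$ that equals 1 at the marked corners and 0 at the others. Only finitely many such functions exist, which proves the first assertion.

Suppose that two opposite corners of the cell are marked. Every marked point has a coordinate divisible by $\ell$, and two consecutive integers cannot both be divisible by $\ell$. So one of these corners is interior to a horizontal marked segment, and the other is interior to a vertical one. The two segments have a common end, which is a third marked corner.

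In particular, the marked corners are never exactly two opposite ones. Moreover, the upper right corner cannot be the only unmarked one, since two marked segments would then leave the lower left corner, one rightwards and one upwards.

Consequently, on each cell, $u_b$ is one of

$$0,\quad 1,\quad A,\quad B,\quad AB,\quad 1-AB,\qquad A\in\{X,1-X\},\quad B\in\{Y,1-Y\},$$

and the case $1-XY$ does not occur. For each of these functions, $\nabla u_b\ne0$ wherever $0<u_b<1$. Both partial derivatives can be negative only if $u_b=(1-X)(1-Y)$. We call such a cell *terminal*. Its lower left corner is marked, while the right and upper neighbors of that corner are not. So this corner is $\ell v$ for a dead end $v$.

Now let $|G_b(x)|\le1/4$, that is, $1/4\le U_b(x)\le3/4$. If $u_b(x_1,x_2)<1$, the first two components of $\nabla U_b(x)$ are not both zero. If $u_b(x_1,x_2)=1$, then $n=3$ and $\psi'(x_3)\ne0$. Thus $\nabla G_b(x)\ne0$.

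Let $\alpha,\beta\ge0$ with $\alpha+\beta=1$. If $-\alpha e+\beta\nabla G_b(x)=0$, then $\alpha,\beta>0$ and both partial derivatives of $u_b$ are negative. This is impossible on a nonterminal cell.

There are finitely many types of cell, and for each type the set where $|G_b|\le1/4$ is compact. Hence there is $\kappa\in(0,1]$ such that the second assertion holds and, over nonterminal cells,

$$|G_b(x)|\le1/4\quad\Rightarrow\quad\|-\alpha e+\beta\nabla G_b(x)\|\ge\kappa(\alpha+\beta)\quad\text{for all }\alpha,\beta\ge0. \tag{9}$$

Finally, let $hx$ be an $(\varepsilon,\delta)$-FJ point. Then $G_b(x)\le1/4$, so $x$ is interior to $\Omega_0$ and

$$\|-\alpha_0a\,e+\alpha_1(s/h)\nabla G_b(x)\|\le\varepsilon .$$

If $G_b(x)<-1/4$, then $\alpha_1=0$ and the left-hand side is $a\sqrt n>\varepsilon$. Therefore $|G_b(x)|\le1/4$. By (8) and (9), $(x_1,x_2)$ lies in a terminal cell. Since $\ell\ge2$, the third assertion follows. □

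## 4 Lower bounds

We construct a solver that answers every call correctly while fixing few components of $b$. A *record* $\pi$ is an assignment of values 0 or 1 to some sites, with value 1 at the origin. Let $1_\pi$ be the function on $\{0,1\}^V$ that equals 1 at the vectors that agree with $\pi$, and 0 elsewhere. We regard its values as elements of the two-element field $\mathbb F_2$. A record *exhibits a dead end* if it assigns 1 to some site and 0 to all the successors of that site.

Lemma 4.1 supplies the invariant that the solver will maintain. It combines Cook's bound for pebbling a pyramid [11] with the correspondence between pebbling and polynomial identities [7, 12].

**Lemma 4.1** *There is a linear functional $\Lambda$ on the space of functions $\{0,1\}^V\to\mathbb F_2$ such that:*

1. *$\Lambda(1_{\pi_0})=1$ for the record $\pi_0$ that assigns only the origin;*
2. *$\Lambda(1_\pi)=0$ whenever $\pi$ assigns fewer than $N$ sites and exhibits a dead end.*

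*Proof* A *move* on a set $A\subset V$ adds or removes a site all of whose successors belong to $A$. Every move can be reversed. Call $A$ *reachable* if it is obtained from $\emptyset$ by moves, with all the sets involved having fewer than $N$ elements.

We claim that no reachable set contains the origin. A *route* is a path of successors from the origin to the layer $i+j=N-1$. A set that contains the origin meets every route. In a sequence of moves leading to such a set, let $A$ be the first set that meets every route, and let $v$ be the site just added.

Some route $Q$ meets $A$ only at $v$. The successors of $v$ belong to $A$, so $v$ must be the last site of $Q$. At each of the other $N-1$ sites of $Q$, leave $Q$ in the direction that it does not take, and continue straight to the last layer. These $N-1$ rays are disjoint from $Q$. They are also pairwise disjoint, because the vertical ones lie above $Q$ in distinct columns and the horizontal ones lie to its right in distinct rows. Each ray completes an initial part of $Q$ to a route, and so it meets $A$. Counting $v$, we get $|A|\ge N$. This proves the claim.

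The functions $c_A(b)=\prod_{v\in A}(1-b_v)$, for $A\subset V$, form a basis. Define $\Lambda(c_A)=1$ if $A$ is reachable, and $\Lambda(c_A)=0$ otherwise. If $\pi$ assigns 0 on $A$ and 1 on $B$, then

$$1_\pi=\sum_{B'\subset B}c_{A\cup B'}.$$

For $\pi_0$ this is $c_\emptyset+c_{\{(0,0)\}}$, which gives the first assertion.

Suppose that $|A|+|B|<N$ and that $\pi$ exhibits a dead end $v\in B$. For $B'\subset B\setminus\{v\}$, the sets $A\cup B'$ and $A\cup B'\cup\{v\}$ differ by a move and have fewer than $N$ elements. So both are reachable or neither is, and the terms of $\Lambda(1_\pi)$ cancel in pairs. □

A record is *safe* if $\Lambda(1_\pi)=1$. For $W\subset V$, the function $1_\pi$ is the sum of $1_{\pi'}$ over all the extensions $\pi'$ of $\pi$ to the sites of $W$. Hence,

$$\text{every safe record has a safe extension to the sites of any given }W. \tag{10}$$

A call of cost $r$ on the problems (6) is *harmless* if every safe record has a safe extension $\pi'$, with at most $25r$ new sites, such that one and the same answer is admissible for all $b$ that agree with $\pi'$. The answer includes the germs.

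Lemma 4.2 is the central step. The solutions of a subproblem depend on all of $b$. However, a suitable count of approximate solutions is always odd, and each term of this count depends on few components of $b$.

**Lemma 4.2** *Every stationarity call is harmless.*

*Proof* After replacing $\xi_j$ by $\xi_j/h$, we may assume that $h=1$. Let $\pi$ be safe, and let $\Gamma_b$ be the map that corresponds to $b\in\mathcal B$. Let $\Sigma\subset\mathbb R^\nu$ be a $\nu$-simplex that contains $Z$, and let $\Pi$ be the projection onto $Z$.

Fix $\eta>0$. Choose a triangulation $\mathcal T$ of $\Sigma$, of mesh at most $\eta$, such that each $\xi_j\circ\Pi$ varies by at most 1 on each simplex. For every $\nu$-simplex $\omega\in\mathcal T$, choose $w_\omega\in\omega$ and put

$$W_\omega=\bigcup_{j=1}^rW\big(\xi_j(\Pi w_\omega)\big).$$

This set has at most $25r$ sites. Since $\ell>1$, (7) shows that $b|_{W_\omega}$ determines $\Gamma_b(\Pi w)$ for all $w\in\omega$.

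Let $v_b^\eta:\Sigma\to\mathbb R^\nu$ be affine on each simplex of $\mathcal T$ and equal, at each vertex $w$, to the element of least norm of $\Gamma_b(\Pi w)$. Define

$$\Psi_b^\eta(w)=\Pi\big(w-v_b^\eta(w)\big).$$

This map sends $\Sigma$ continuously into $Z\subset\Sigma$. Its restriction to $\omega$ depends only on $b|_{W_\omega}$.

Using barycentric coordinates on $\Sigma$, label each $w\in\Sigma$ with the least index $i$ such that $w_i>0$ and $\Psi_b^\eta(w)_i\le w_i$. Such an index exists because both coordinate vectors have sum 1. By Sperner's lemma, every triangulation $\mathcal T'$ that refines $\mathcal T$ has an odd number of $\nu$-simplices whose vertices carry all the labels.

On such a simplex, each coordinate of $\Psi_b^\eta(w)-w$ is nonpositive at some vertex, and these coordinates have sum 0. The maps $\Psi_b^\eta$ are uniformly continuous, and $\mathcal B$ is finite. So we can fix $\mathcal T'$ such that, for all $b\in\mathcal B$,

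$$\|\Psi_b^\eta(w)-w\|\le\eta\quad\text{on every simplex of }\mathcal T'\text{ that is completely labelled for }b. \tag{11}$$

For a $\nu$-simplex $\omega'\in\mathcal T'$, let $\omega\in\mathcal T$ be the simplex that contains it. Whether $\omega'$ is completely labelled depends only on $b|_{W_\omega}$. Let $E(\omega')$ be the set of extensions of $\pi$ to the sites of $W_\omega$ for which it is completely labelled. The oddness in Sperner's lemma gives the following identity over $\mathbb F_2$:

$$1_\pi=\sum_{\omega'}\ \sum_{\pi'\in E(\omega')}1_{\pi'}.$$

Apply $\Lambda$. The left-hand side gives 1, so some record on the right is safe. Denote it by $\pi_\eta$, and choose $w_\eta$ in the corresponding simplex $\omega'$.

There are finitely many records. Hence, along some sequence $\eta\to0$, $\pi_\eta$ equals a fixed record $\pi'$ and $w_\eta$ converges to a point $z$. The record $\pi'$ is safe and has at most $25r$ new sites.

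Let $b$ agree with $\pi'$. By (11), $\Psi_b^\eta(w_\eta)\to z$, so $z\in Z$. The vector $v_b^\eta(w_\eta)$ is a convex combination of $\nu+1$ elements of values of $\Gamma_b$ at points that tend to $z$. The graph of $\Gamma_b$ is compact and $\Gamma_b(z)$ is convex, so a subsequence converges to some $v\in\Gamma_b(z)$. In the limit, $z=\Pi(z-v)$, which gives (3). Thus the same point $z$ solves the subproblem for every $b$ that agrees with $\pi'$.

Finally, the points $w_\omega$ of the selected simplices also tend to $z$. For small $\eta$, each $\xi_j(z)$ is within distance 1 of $\xi_j(\Pi w_\omega)$. By (7), $\pi'$ determines the germs at $\xi_1(z),\dots,\xi_r(z)$. □

Lemma 4.3 expresses the dilemma of regularization. If the regularization is weak, the subproblem has a greedy solution. If it is strong, the subproblem sees only a small part of the feasible set.

**Lemma 4.3** *Let $H\ge1$, $n=3$, $a=s=h=1$ and $\ell=\lceil23H\rceil$. Then every local call, and every global call of height at most $H$, is harmless.*

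*Proof* Let $\Omega'$ be the feasible box of (4), and write

$$\Phi(x)=\varphi(x)+P(G_b(x)),\qquad\varphi(x)=\sum_{i=1}^3\varphi_i(x_i),\qquad\varphi_i(t)=-t+\frac\gamma2(t-\bar x_i)^2 .$$

Put $\tau=\min\{R,1/\gamma\}$, where $1/0=\infty$. The unique minimizer $c$ of $\varphi$ on $\Omega'$ is given by $c_i=\min\{\bar x_i+\tau,\ell N\}$. It does not depend on $b$.

We shall find an admissible point $x$ that depends only on $b|_{W(c)}$ and satisfies $\|x-c\|_\infty\le22H<\ell$. By (7) and (10), this proves the lemma. Whenever all the global minimizers of (4) satisfy this inequality, they are the minimizers of $\Phi$ on $\{x\in\Omega':\|x-c\|_\infty\le22H\}$. They are then determined by $b|_{W(c)}$, and we take the lexicographically least one. We distinguish three cases.

*Case 1: $\tau\ge10H$.* Here $c_3\ge10H-2>1$, so $G_b=1/2$ near $c$. Thus $c$ is a local minimizer of (4).

Suppose also that the height is at most $H$, and let $x\in\Omega'$. If $x_3\ge1$, then $G_b(x)=1/2$ and $\Phi(x)\ge\Phi(c)$. Assume that $x_3<1$. The function $\varphi_3$ is nonincreasing on $(-\infty,c_3]$. For $1\le t\le5H-2$ we have

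$$\varphi_3'(t)\le-1+\frac{t+2}{10H}\le-\frac12 .$$

Hence $\varphi(x)-\varphi(c)\ge(5H-3)/2\ge H$, and again $\Phi(x)\ge\Phi(c)$. So $c$ is a global minimizer. For both kinds of call we answer with $c$.

*Case 2: $\tau<10H$ and $R\le10H+1$.* Every $x\in\Omega'$ satisfies $\|x-c\|_\infty\le2R\le22H$. We answer with a global minimizer.

*Case 3: $\tau<10H$ and $R>10H+1$.* Here $\tau=1/\gamma$. In a global call, strong convexity of $\varphi$ shows that every global minimizer $x$ satisfies

$$\frac\gamma2\|x-c\|^2\le\varphi(x)-\varphi(c)\le H .$$

So $\|x-c\|<5H$, as required.

In a local call, we answer with $c$ if $U_b$ vanishes near $c$. This condition depends only on $b|_{W(c)}$. Otherwise, $c$ belongs to the support of $U_b$, which lies in the interior of $\Omega_0$. Then $c=\bar x+\tau e$, and $\varphi(x)$ equals $\frac\gamma2\|x-c\|^2$ plus a constant.

There is also a point $y\in\Omega_0$ with $U_b(y)=1$ and $\|y-c\|_\infty\le1$. It belongs to $\Omega'$, because $\tau+1<R$. The function $P(G_b(\cdot))$ takes its least value at $y$, so $\Phi(x)>\Phi(y)$ whenever $\|x-c\|>\|y-c\|$. Thus all the global minimizers lie within distance $\sqrt3$ of $c$, and we answer with one of them. □

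It remains to count the sites that have been fixed.

**Lemma 4.4** *Assume (8). If Algorithm A uses only harmless calls and solves the problems (6), for all $b\in\mathcal B$, at cost $K$, then $K\ge(N-26)/25$.*

*Proof* These problems share the box and the initial point. Start from the safe record $\pi_0$, and answer each call as in the definition of a harmless call. At every stage, all the answers given so far are admissible for every $b$ that agrees with the current record. Therefore the algorithm stops, after total cost at most $K$, with an output $hx$.

By (10), the final record has a safe extension $\pi$ to the sites of $W(x)$. It assigns at most $25K+26$ sites. Take any $b$ that agrees with $\pi$. The output is an $(\varepsilon,\delta)$-FJ point for this $b$. By Lemma 3.1, $(\lfloor x_1/\ell\rfloor,\lfloor x_2/\ell\rfloor)$ is a dead end. This site and its successors belong to $W(x)$, so $\pi$ exhibits a dead end. Since $\pi$ is safe, Lemma 4.1 gives $25K+26\ge N$. □

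We can now prove the main results. The first one concerns solvers that guarantee only stationarity.

**Theorem 4.1** *For every integer $q\ge1$ there is $c_q>0$ with the following property. Let $L,\Delta,\varepsilon>0$, $D\in(0,\infty]$ and $\delta\ge\delta_\varepsilon$. Consider the problems (1)–(2) such that:*

- *$n=2$, $p=1$, $f$ is linear, and $\Omega$ is a square of side at most $D$;*
- *$g$ is infinitely differentiable and its $q$-th derivative is $L$-Lipschitz;*
- *$\|\nabla g(x)\|\ge(L\delta^q)^{1/(q+1)}$ whenever $|g(x)|\le\delta$.*

*If Algorithm A solves this class at cost $K$ using only stationarity calls, then*

$$K\ \ge\ c_q\min\Big\{D,\frac\Delta\varepsilon\Big\}\Big(\frac L\delta\Big)^{1/(q+1)}-2. \tag{12}$$

*Proof* Choose $C\ge4$, depending only on $q$, such that $(C^q/L_q)^{1/(q+1)}\ge2/\kappa$. In (6), take $n=\ell=2$ and

$$a=\frac{2\varepsilon}\kappa,\qquad s=C\delta,\qquad h=\Big(\frac{L_qs}L\Big)^{1/(q+1)},\qquad N=\lfloor t\rfloor,\quad\text{where }t=\frac{\min\{D,\Delta/a\}}{4h}.$$

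We shall prove that $K\ge t/25-2$, which gives (12). We may assume that $t\ge1$.

The side of the square is $(2N+2)h\le4Nh\le D$, and the objective gap is $4ahN\le\Delta$. The $q$-th derivative of the constraint has Lipschitz constant $sL_q/h^{q+1}=L$. Moreover,

$$\frac sh=\Big(\frac{C^q}{L_q}\Big)^{1/(q+1)}(L\delta^q)^{1/(q+1)}\ \ge\ \frac2\kappa(L\delta^q)^{1/(q+1)}\ \ge\ a,$$

where the last inequality is equivalent to $\delta\ge\delta_\varepsilon$. Since $\delta\le s/4$, the second assertion of Lemma 3.1 gives the required lower bound on $\|\nabla g\|$. So all the problems (6) belong to the class, and (8) holds. By Lemmas 4.2 and 4.4, $K\ge(t-27)/25\ge t/25-2$. □

**Corollary 4.1** *Consider all problems (1)–(2) whose $q$-th derivatives are $L$-Lipschitz, with tolerances $\varepsilon$ and $\delta=\delta_\varepsilon$. Let $K^*$ be the least cost at which Algorithm A solves this class using stationarity calls. Then*

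$$c_q\,\Delta L^{1/q}\varepsilon^{-(q+1)/q}-2\ \le\ K^*\ \le\ 5^{q+1}\Delta L^{1/q}\varepsilon^{-(q+1)/q}+1 .$$

*The upper bound is achieved with evaluations alone.*

*Proof* Apply Theorem 4.1 with $D=\infty$, and Lemma 2.2. □

The squares used in Corollary 4.1 have side of order $\Delta/\varepsilon$. Theorem 4.1 also gives bounds in other regimes, which we do not claim to be sharp. Let $q=1$, fix $L$ and $\Delta$, and let $\varepsilon\to0$. For the customary choice $\delta=\varepsilon$, the bound is of order $\varepsilon^{-3/2}$, and it is of order $\varepsilon^{-1/2}$ on squares of side at most 1. For fixed $\delta$, the constraint is regular uniformly in $\varepsilon$ and the bound is of order $\varepsilon^{-1}$. In none of these regimes is a polylogarithmic number of outer iterations possible.

The second result concerns stronger solvers. Let $\mathcal R(\Delta)$ be the class of problems (1)–(2) with $p=1$ that satisfy (5) with $M=2$, $\theta=1/4$ and $\sigma=\kappa$.

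**Theorem 4.2** *Let $0<\varepsilon<\kappa$, $0<\delta\le1/8$ and $H\ge1$.*

1. *Suppose that Algorithm A uses any combination of stationarity calls, local calls of any height, and global calls of height at most $H$. If it solves $\mathcal R(\Delta)$ at cost $K$, then*
$$K\ \ge\ \frac\Delta{1800\,H}-2 .$$
*This holds already for problems with three variables and a linear objective, whose derivatives of each order are bounded independently of $\Delta$ and $H$.*

2. *If $H\ge1/(\kappa\delta)$, the method of Lemma 2.3 solves $\mathcal R(\Delta)$ with at most*
$$1+\frac{256\,\Delta}{\varepsilon^2H}$$
*subproblems of height $H$. It needs only approximate stationarity and descent from the reference point.*

*Proof* In (6), take $n=3$, $a=s=h=1$, $\ell=\lceil23H\rceil\le24H$ and $N=\lfloor\Delta/(3\ell)\rfloor$. If $N=0$, the lower bound is trivial. Otherwise, the objective gap is $3\ell N\le\Delta$ and $\|\nabla f\|=\sqrt3$. The points with $G_b\le1/4$ are interior to $\Omega_0$. So Lemma 3.1 shows that these problems belong to $\mathcal R(\Delta)$, and (8) holds. Their derivatives are uniformly bounded because there are finitely many types of cell. By Lemmas 4.2–4.4,

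$$K\ge\frac1{25}\Big(\frac\Delta{72H}-27\Big)\ge\frac\Delta{1800H}-2 .$$

For the second assertion, apply Lemma 2.3 with $\rho=8H$. The penalty $\frac\rho2t_+^2$ has height $H$, and $\rho\ge8/(\kappa\delta)=4M/(\sigma\delta)$. □

If there are no global calls, we may take $H=1$. Hence order $\Delta$ outer iterations are needed when the solver returns local minimizers of (4), whatever the penalty parameters are.

By Lemma 3.1, the KKT multipliers of the hard problems in Theorem 4.2 are at most $\sqrt3/\kappa$. So large multipliers and degenerate constraints play no role in the lower bound.

## 5 Final remarks

The two algorithms of [10] have the same global convergence theorem, but their solver requirements lead to very different worst-case costs. With stationarity alone, no deterministic choice of merit functions, reference points or convex trust regions improves the order attained by a short-step feasible method, in the setting of Corollary 4.1. With descent, regularization does allow a moderate penalty parameter. For fixed tolerances, the price is a number of outer iterations of order $\Delta/\rho$, and Theorem 4.2 shows that no rule for the parameters of (4) reduces this order.

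These bounds concern what can be deduced from the specification of a solver. A particular solver may behave better, for example by taking short steps or by keeping $g$ among its constraints. Since evaluations are stationarity calls, a deterministic solver of that kind must then do the corresponding work internally.

The restriction of local calls to the form (4) cannot be removed. Consider, for $\Delta,\eta>0$, the function

$$\min\{F_\rho(x),\,f(x^0)+\Delta\}+\eta\|x-x^0\|^2 .$$

At any point where $F_\rho\ge f(x^0)+\Delta$, it decreases along the segment to $x^0$. So all its local minimizers on $\Omega$ satisfy $F_\rho<f(x^0)+\Delta$. They are $(\varepsilon,\delta)$-KKT points if $\rho\ge4\Delta/\delta^2$ and $2\eta\operatorname{diam}\Omega\le\varepsilon$. This device again needs a large penalty parameter.

The following questions are not settled here:

- Whether the lower bounds hold for randomized outer algorithms.
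- The optimal cost with stationarity calls when $\delta$ is much larger than $\delta_\varepsilon$.
- The optimal dependence on $\varepsilon$ in Theorem 4.2.
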